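# The five-fourths threshold for privacy-preserving tracking in the plane

Claude

*Autonomous unpublished manuscript*

*Abstract*—In O'Kane's panda tracking problem, a robot must keep the set of possible locations of a moving target large enough to contain a disk of diameter $r_p$ and small enough to fit in a disk of diameter $r_t$. On a line, Zhang and Shell's results show that $r_t/r_p$ can approach $1$ when the target is fast and the sensor has many outputs. We determine the corresponding limit in the obstacle-free plane, over all noiseless sensors: it is $5/4$. If $r_t\le\frac54r_p$, no strategy succeeds, whatever the target's speed, the initial information, and the number and shape of the sensor's output classes. Every fixed larger ratio is achievable once the target's step length $\delta/2$ is large enough relative to $r_t$, using one rigid sensor that the robot may translate freely. In this fast regime the least number of output classes is $(2\pi/\sqrt{27}+o(1))(\delta/r_t)^2$, asymptotically the same as without privacy. This determines the best tracking precision with $m$ output classes, including its leading constant, as $m$ and $\delta/r_p$ both grow.

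## I. INTRODUCTION

A robot that fails at an estimation task is usually given a better sensor. The remedy is less obvious when the robot is also forbidden to know too much. Each observation must then discard enough possibilities to be useful and retain enough to be harmless, whichever reading the world happens to produce. Some pairs of requirements may be beyond every sensor.

O'Kane (2008) gave this question a geometric form. A robot follows a panda across a plane, and a poacher learns everything the robot does. The set of locations consistent with the observations is subject to two bounds:

1) It must always fit in a disk of diameter $r_t$, so that the panda is tracked.
2) It must always contain a disk of diameter $r_p$, so that the panda is protected.

O'Kane gave a strategy for a sensor that reports the quadrant containing the panda. Zhang and Shell (2018) asked which bounds can be maintained at all, how the answer changes with sensing power, and which sensors suit the task. They analyzed the problem on a line. If the panda moves at most $\delta/2$ per step and the sensor has $m$ output classes, their formula for the tightest tracking bound is asymptotic to $\max\{r_p,\delta/m\}$ as $m$ and $\delta/r_p$ grow. In the plane, they showed that the quadrant sensor fails on some instances because it cannot keep up with a fast panda. That argument makes no use of privacy, and it leaves open what other sensors could achieve.

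We treat the planar problem with the sensor allowed to be any partition of the plane. We prove two results.

(i) *A limit for every noiseless sensor.* If $r_t\le\frac54r_p$, the problem is unsolvable at every positive speed and from every initial state of knowledge (Theorem 1).

(ii) *The limit is sharp, and beyond it privacy costs asymptotically no extra outputs.* For any fixed ratio above $5/4$, a sufficiently fast panda can be tracked privately by a robot whose own motion is unconstrained. As $\delta/r_t\to\infty$, the least number of output classes is $(\kappa+o(1))(\delta/r_t)^2$, where $\kappa=2\pi/\sqrt{27}$ (Theorem 2).

Together they give the planar counterpart of the formula above. As $m$ and $\delta/r_p$ tend to infinity, the tightest tracking bound is

$$r_t^\star=(1+o(1))\,\max\Big\{\tfrac54\,r_p,\ \delta\sqrt{\kappa/m}\Big\}.$$

The constant $5/4$ comes from the rim of the region that the panda can reach in one step. A hexagonal pattern would achieve $2/\sqrt3\approx1.155$ in the interior, but a panda at the rim needs protection too.

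## II. RELATED WORK

The closest work is that of O'Kane (2008) and Zhang and Shell (2016, 2018). We keep their information stipulation, their model of the panda, and their adversary. As in the work of Zhang and Shell, sensing power is measured by the number of output classes. To our knowledge, neither a planar threshold valid for all sensors nor the optimal number of classes was previously known.

Other work balances knowledge against disclosure in different models. O'Kane and Shell (2015) impose both kinds of stipulation on discrete filters. Weng and Nekouei (2025) measure privacy by the volume of an adversary's uncertainty set and design filters for the released data. Tsitsiklis et al. (2018) study the search for a stationary target when an eavesdropper sees the queries but not the answers. Casini et al. (2023) optimize adaptive quantizers for set-membership estimation, with no lower bound on the uncertainty.

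Our proofs draw on discrete geometry. The constant $\kappa$ is the optimal covering density of Kershner (1939), and $2/\sqrt3$ is the classical simultaneous packing and covering constant of the whole plane (see Zong, 2002). Damian and O'Rourke (2003, 2004) partition polygons into pieces with a small ratio of circumradius to inradius, but their pieces may differ in size. Pach and Tardos (2026) cut convex bodies into convex pieces of equal area, with roundness bounded below by a constant. Our problem prescribes the same two radii for every piece and asks for their best possible ratio.

Two ideas in Section V are borrowed. Transporting an equilateral mesh by a conformal map, with special care at vertices of degree five, comes from Gerver (1984) and Bishop (2022). Absorbing an extra lattice point by gradual slip between two rows is the picture of a crystal dislocation due to Peierls (1940). We prove the versions we need.

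## III. FORMULATING THE PLANAR PANDA TRACKING PROBLEM

Write $B(x,a)$ for the closed disk with center $x$ and radius $a$, and put $B=B(0,1)$. We work with the radii

$$r=r_p/2,\qquad R=r_t/2,\qquad s=\delta/2,$$

all of which are positive.

*Information stipulation:* A set is *admissible* if it contains an open disk of radius $r$ and lies in a closed disk of radius $R$. The disks need not be concentric. All our results also hold if a closed privacy disk is required.

*Sensor model:* At each step the robot chooses, on the basis of its past observations, a partition of the plane into at most $m$ *output classes*. It learns which class contains the panda. The classes may have any shape, so impossibility in this model applies to every noiseless position sensor, including the quadrant sensor. Our positive results need only a *rigid* sensor: one fixed partition, which the robot translates as it likes between steps.

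*Target motion model:* Between observations the panda moves a distance of at most $s$ in the obstacle-free plane.

*Notation and model:* The I-state $\eta_k$ is the set of locations consistent with the initial set $\eta_0$ and the first $k$ observations. The next *prior* I-state is $\eta_k+sB$, and $\eta_{k+1}$ is its intersection with the reported class. Every nonempty intersection occurs for some motion of the panda.

**Definition 1.** The problem $(\eta_0,r_p,r_t,\delta,m)$, with $\eta_0$ admissible, is *solvable* if some strategy keeps every $\eta_k$ admissible for every motion of the panda.

## IV. A LIMIT ON PRIVACY-PRESERVING TRACKING

### A. Roadmap of technical results

One configuration underlies both halves of the paper.

**Example 1.** Put unit disks at the points $p_i=(2i,-1)$, so that they line the boundary of the lower half-plane. The disk of radius $5/4$ about $q_i=(2i,-\frac34)$ contains the unit disk about $p_i$. Because

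$$1^2+(3/4)^2=(5/4)^2,$$

it covers exactly the interval $[2i-1,2i+1]$ of the boundary. Thus the larger disks just cover the line.

A prior I-state has a curved boundary and need not be convex. Curvature hurts the robot, since the privacy disks lie along a shorter curve than the one to be covered. Dents in the boundary help it. This section shows that the first effect prevails at every speed. Lemma 1 reduces the problem to packing and covering, Lemma 2 handles small $s$, and Lemmas 3 and 4 handle the remaining values. Section V then fills the interior with no worse a ratio than Example 1 requires, and Section VI draws the consequences for sensing power.

### B. From strategies to packings and coverings

Throughout this section we scale lengths so that $r=1$.

**Lemma 1.** *If a problem is solvable, then there are a compact set $K$, an integer $N\ge2$, and points $p_i,q_i$ with $|p_i-q_i|\le R-1$ for $0\le i\le N$, such that, with $\Omega=K+sB$:*

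1) $B(p_0,1)\subseteq K\subseteq B(q_0,R)$;
2) *the disks $B(p_i,1)$, $i\ge1$, lie in $\Omega$ and have disjoint interiors;*
3) *the disks $E_i=B(q_i,R)$, $i\ge1$, cover $\Omega$.*

*Proof:* An I-state that is never split grows without bound. Hence some reachable I-state has a prior that the strategy splits into at least two nonempty pieces. Let $K$ be the closure of that I-state. Every piece is admissible, and there are finitely many because they contain disjoint open unit disks. Take $p_i,q_i$ to be the centers of the privacy and tracking disks, with $i=0$ referring to $K$. Each privacy disk lies in its tracking disk, so $|p_i-q_i|\le R-1$. ∎

Fix such a configuration and put $u=s+R-1$. Then

$$B(p_0,s+1)\subseteq\Omega,\qquad |p_i-q_0|\le u\quad(i\ge1).\tag{1}$$

Since $N\ge2$, we have $u\ge1$. In the original units, this says $r_t\ge2r_p-\delta$.

### C. Slow pandas

A disk of radius $R$ meets a circle of radius $x>R$ in an arc of angle at most $2\arcsin(R/x)$. So if $\ell$ such disks cover the circle, then

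$$\ell\ge3\qquad\text{and}\qquad x\sin(\pi/\ell)\le R.\tag{2}$$

**Lemma 2.** *If $R=5/4$, then $u>3.2$.*

*Proof:* We may assume $u\le4$. The circle about $p_0$ of radius $s+1=u+\frac34>R$ lies in $\Omega$. Suppose exactly $\ell$ of the disks $E_i$ meet it, and let $\sigma=\sin(\pi/\ell)$. By (2),

$$(4u+3)\sigma\le5.\tag{3}$$

For these $\ell$ indices, (1) and the triangle inequality give

$$u\ge|p_i-q_0|\ge\big(u+\tfrac34\big)-\tfrac54-\tfrac14-\tfrac14=u-1.$$

Two of these $p_i$ subtend an angle of at most $2\pi/\ell$ at $q_0$. If their distances from $q_0$ are $a$ and $a'$, their squared distance from each other is at most $(a-a')^2+4aa'\sigma^2$. This expression is convex in each variable, so

$$4\le\max\{4u^2\sigma^2,\ 1+4u(u-1)\sigma^2\}.$$

If $u\sigma<1$, both entries are less than $4$, because $u\le4$. Thus $u\sigma\ge1$, and (3) gives $\sigma\le1/3$. Since $\sin(\pi/9)>1/3$, we have $\ell\ge10$. Therefore $u\ge1/\sin(\pi/10)=1+\sqrt5>3.2$. ∎

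The same comparison gives a stronger bound for any sensor with as few outputs as O'Kane's.

**Proposition 1.** *No problem with $m\le4$ and $r_t<\sqrt2\,r_p$ is solvable.*

*Proof:* Otherwise Lemma 1 applies with $N\le4$, so $\sigma=\sin(\pi/N)\ge1/\sqrt2$. Among $N$ points of $B(q_0,u)$, two are within $\max\{u,2u\sigma\}=2u\sigma$ of each other. Hence $u\sigma\ge1$. Also $s+1=u+2-R>R$, so (2) gives

$$R\ge(u+2-R)\sigma\ge1+(2-R)/\sqrt2.$$

This forces $R\ge\sqrt2$. ∎

### D. The rim of the prior I-state

Now let $R=5/4$, so that $u=s+\frac14>3.2$. Put

$$\tau=\frac1{2u+1}<\frac5{37},\qquad t=s-\tau,\qquad M=\operatorname{conv}K,\qquad \Gamma=\partial(M+tB).$$

We first show that the dents of $\Omega$ are shallow.

**Lemma 3.** *The convex curve $\Gamma$ lies in $\Omega$.*

*Proof:* Let $x\notin\Omega$. By (1), $|x-p_0|>s+1$, so $\rho=|x-q_0|>s+\frac34$. Let $\nu=(q_0-x)/\rho$. Every $z\in K$ satisfies $|z-x|>s$ and $|z-q_0|\le\frac54$. Hence

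$$\langle z-x,\nu\rangle>\frac{s^2+\rho^2-\frac{25}{16}}{2\rho}=s+\frac{(\rho-s)^2-\frac{25}{16}}{2\rho}>s-\frac1{2\rho}>t.$$

These inequalities extend to all $z\in M$. Thus $\operatorname{dist}(x,M)>t$, and $x\notin\Gamma$. ∎

Next we bound the length of $\Gamma$ that one tracking disk can cover.

**Lemma 4.** *Suppose $E=B(q,\frac54)$ meets $\Gamma$ and $\operatorname{dist}(q,M)=u-1-d$ with $d\ge0$. Then*

$$\operatorname{length}(\Gamma\cap E)<2(1+2\tau)(1-d/5).$$

*Proof:* Put $a=u-1-d$. Since $E$ meets $\Gamma$,

$$t-a=\tfrac34+d-\tau\le\tfrac54.$$

It follows that $d<\frac23$ and $a>\frac32$. Also $t-a>\frac35$, so $t^2-a^2>\frac{25}{16}$.

Choose coordinates in which the point of $M$ nearest to $q$ is the origin and $q=(0,a)$. Then $M$ lies in the closed lower half-plane. Define $\alpha\in[0,\pi/2)$ by

$$2at\cos\alpha=t^2+a^2-\tfrac{25}{16}.$$

A point $(x,y)\in\Gamma\cap E$ satisfies $x^2+y^2\ge t^2$ and $x^2+(y-a)^2\le\frac{25}{16}$. Subtracting gives $y\ge t\cos\alpha>a$, and then $|x|\le t\sin\alpha$. As $M+tB$ contains $tB$, the point lies on its upper boundary.

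Write the point as $z+t\nu$, where $z\in M$ and $\nu=(\sin\beta,\cos\beta)$ is the outer normal, with $\cos\beta>0$. We have $\langle z,\nu\rangle\ge0$ and $z_2\le0$, so $z_1\sin\beta\ge0$. Consequently $|\sin\beta|\le|x|/t$, and

$$\operatorname{length}(\Gamma\cap E)\le\int_{-t\sin\alpha}^{t\sin\alpha}\frac{dx}{\sqrt{1-x^2/t^2}}=2t\alpha.$$

It remains to estimate $t\alpha$. Let $Y=\sin^2(\alpha/2)$. Then

$$Y=\frac{\frac{25}{16}-(t-a)^2}{4at}\le\frac{1+\frac32\tau-\frac32d}{4at}\le\Big(1-\frac d5\Big)^2\,\frac{1+\frac32\tau}{4t(u-1)}.$$

The last step uses $1+\frac32\tau-\frac32d\le(1+\frac32\tau)(1-d)$, then $a\ge(u-1)(1-\frac d2)$, and finally $1-d\le(1-\frac d2)(1-\frac d5)^2$.

The definition of $\tau$ gives

$$2\tau(u-1)=1-3\tau,\qquad 2\tau t=1-\tfrac32\tau-2\tau^2.$$

Since $t\ge u-1$, we obtain $Y\le\tau^2(1+\frac32\tau)/(1-3\tau)^2\le4\tau^2<\frac14$. The function $\arcsin^2(\sqrt Y)/Y$ is convex, because its power series has positive coefficients. Its values at $0$ and $\frac14$ are $1$ and $\pi^2/9<\frac98$. Therefore $(\alpha/2)^2\le Y(1+Y/2)\le Y(1+2\tau^2)$, and

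$$\frac{(t\alpha)^2}{(1-d/5)^2}\le\frac{(1+2\tau^2)\big(1-\frac{17}4\tau^2-3\tau^3\big)}{1-3\tau}\le\frac{1-\frac94\tau^2-3\tau^3}{1-3\tau}<(1+2\tau)^2.$$

The final inequality is equivalent to $\frac{23}4\tau+9\tau^2<1$, which holds for $0<\tau\le\frac5{37}$. ∎

**Theorem 1.** *(Impossibility for every sensor) No planar problem with $r_t\le\frac54r_p$ is solvable, whatever the values of $\eta_0$, $\delta>0$ and $m$.*

*Proof:* Enlarging $r_t$ preserves solvability, so suppose that a problem with $r=1$ and $R=\frac54$ is solvable. Lemmas 1–4 then apply. Let $I$ be the set of indices $i\ge1$ for which $E_i$ meets $\Gamma$. These disks cover $\Gamma$ by Lemma 3, and $|I|\ge2$ because $t>\frac54$.

For $i\in I$, write $\operatorname{dist}(p_i,M)=a_i=s-1-d_i$. The point $p_i$ is within $\frac32$ of $\Gamma$, and $B(p_i,1)\subseteq M+sB$. Hence $a_i>0$ and $0\le d_i\le\frac12+\tau<\frac23$. Moreover $\operatorname{dist}(q_i,M)\le u-1-d_i$, so Lemma 4 gives

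$$\operatorname{length}\Gamma<(1+2\tau)\sum_{i\in I}2(1-d_i/5).\tag{4}$$

We bound this sum using the disjointness of the privacy disks. Write $p_i=z_i+a_i\nu_i$, where $z_i$ is the nearest point of $M$. Push $p_i$ out to $\bar p_i=z_i+(s-1)\nu_i$, which lies on the convex curve $\Gamma'=\partial(M+(s-1)B)$. We have

$$|p_i-p_j|^2-(a_i-a_j)^2=|z_i-z_j|^2+2a_i\langle z_i-z_j,\nu_i\rangle+2a_j\langle z_j-z_i,\nu_j\rangle+a_ia_j|\nu_i-\nu_j|^2.$$

Both inner products are nonnegative. The right side therefore does not decrease when $a_i$ and $a_j$ are replaced by $s-1$. For $i\ne j$ this gives

$$|\bar p_i-\bar p_j|\ge\sqrt{4-(d_i-d_j)^2}\ge2-\tfrac15|d_i-d_j|\ge2-\tfrac15(d_i+d_j),$$

where the middle inequality uses $|d_i-d_j|<\frac23$. Summing over consecutive points around $\Gamma'$ shows that the sum in (4) is at most $\operatorname{length}\Gamma'$.

Finally, $M+(s-1)B\subseteq B(q_0,u)$, so $\operatorname{length}\Gamma'\le2\pi u$. By Steiner's formula for parallel curves,

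$$\operatorname{length}\Gamma=\operatorname{length}\Gamma'+2\pi(1-\tau)\ge\Big(1+\frac{1-\tau}u\Big)\operatorname{length}\Gamma'=(1+2\tau)\operatorname{length}\Gamma'.$$

This contradicts (4). ∎

## V. SENSORS THAT APPROACH THE LIMIT

When the panda is fast, the prior I-state is nearly a large disk. We will partition it into pieces with inner radius close to $1$ and outer radius close to $5/4$.

The rows of pieces must follow the rim, so a single lattice will not serve. The way to bend a lattice is already in Example 1. Reflect that configuration in the boundary line, and slide the copy sideways by any amount. The unit disks remain disjoint, and the larger disks still cover the strip between the rows. The ratio forced by the rim thus also lets two rows slip past each other.

### A. Fillings of polygons

A *marked polygon* is a convex polygon with finitely many boundary points, including its vertices, designated as *marks*. The segments between consecutive marks are its *gaps*.

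**Definition 2.** An *$\varepsilon$-filling* of a marked polygon $Q$ is a finite set of pairs $(p,q)$, with $p\in Q$ and $|p-q|\le\frac14$, such that:

1) the points $p$ on $\partial Q$ are exactly the marks, and for these $q=p$;
2) the points $p$ of different pairs are at least $2-\varepsilon$ apart;
3) each $p$ is at distance at least $1$ from every side of $Q$ not containing it;
4) the disks $B(q,\frac54+\varepsilon)$ cover $Q$.

A *dissection* expresses a polygon as a finite union of convex polygonal *cells* with disjoint interiors. A vertex of one cell may lie inside a side of another.

**Lemma 5.** *Suppose a convex polygon $Q$ is dissected into marked cells, and each mark is a mark of every cell containing it. Then the union of $\varepsilon$-fillings of the cells is an $\varepsilon$-filling of $Q$, with the marks inherited from the cells.*

*Proof:* Only conditions 2 and 3 need attention. Let $U$ be the open unit disk about a point $p$ of the union. This point belongs to the filling of every cell containing it. By condition 3, each such cell agrees inside $U$ with its tangent cone at $p$. These cones together form the tangent cone of $Q$. Hence $Q$ agrees with its tangent cone inside $U$, which gives condition 3, and no other cell meets $U$.

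If $|p-p'|<2$, a cell containing their midpoint must therefore contain both points. Condition 2 for that cell gives $|p-p'|\ge2-\varepsilon$. ∎

Let $\lambda=5\sqrt3/4$. Call a triangle *good* if it is equilateral with side $\lambda$, or isosceles with legs $2$ and apex angle $\theta\in[60^\circ,72^\circ]$. A good triangle is acute, its sides are at least $2$, and its heights exceed $1.6$. Its circumradius is $\frac54$ in the first case and $1/\cos(\theta/2)<1.24$ in the second.

Consequently, the lattice generated by a good triangle has minimum distance at least $2$. Also, each lattice triangle is covered by the disks of radius $\frac54$ about its vertices.

### B. Absorbing a miscount along a seam

For $\Lambda\ge1$, a *$\Lambda$-model* is a polygon of diameter $1$ that is either an equilateral triangle, or a parallelogram with acute angle in $[60^\circ,72^\circ]$ and side ratio at most $\Lambda$. A triangle or convex quadrilateral is *$(\Lambda,\xi)$-regular* if a similarity takes its vertices to within $\xi$ of the corresponding vertices of a $\Lambda$-model.

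The next lemma requires no agreement between the numbers of marks on different sides.

**Lemma 6.** *For every $\varepsilon>0$ and $\Lambda\ge1$ there is $\xi>0$ such that every $(\Lambda,\xi)$-regular marked polygon, with diameter at least $1/\xi$ and all gap lengths within $\xi$ of $2$, has an $\varepsilon$-filling.*

*Proof:* By compactness, it suffices to consider a sequence of marked polygons $Q$ whose diameters tend to infinity, whose gap lengths tend uniformly to $2$, and whose shapes converge to one model. We construct $o(1)$-fillings along the sequence.

*Case 1: a quadrilateral with equally many gaps on two opposite sides.* Call these the left and right sides. After an isometry, the bottom and left sides have limiting directions

$$e=(2,0),\qquad f=(2\cos\theta,h),\qquad\text{where } h=2\sin\theta\in[\sqrt3,2).$$

Join corresponding left and right marks by segments, called *rows*. Subdivide each row in the lower half in the same proportions as the bottom side. Subdivide each row in the upper half in the same proportions as the top side. Call the strip between the two halves the *seam*.

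For some $\omega\to0$, consecutive points of any row differ by $e+O(\omega)$. Points at the same proportion along consecutive rows differ by a convex combination of a left gap and a right gap, hence by $f+O(\omega)$. So each half is locally within $o(1)$ of a translate of the good lattice $\mathbb Ze+\mathbb Zf$, and the seam has height $h+o(1)$.

The halves may be out of step across the seam. However, the $i$th points from either end of its two rows differ by $f+O(i\omega)$.

Choose $w\to\infty$ with $w\omega\to0$ and $w/\operatorname{diam}Q\to0$, and put

$$\chi(x)=\min\{1,\operatorname{dist}(x,\partial Q)/w\}.$$

For each subdivision point $x$, define

$$p=x\pm\chi(x)\big(0,\,1-\tfrac h2\big),\qquad q=x\mp\chi(x)\big(0,\,\tfrac h2-\tfrac34\big),$$

using the upper signs above the seam and the lower signs below it. Then $|p-q|=\chi(x)/4$, and the marks stay fixed. Each $x$ is at least $\sqrt3-o(1)$ from every side not containing it, and $|p-x|<0.14$. Conditions 1 and 3 follow.

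Conditions 2 and 4 are local. We check them near an arbitrary $y\in Q$, using the subdivision points in $B(y,10)$. On this disk $\chi=\chi(y)+o(1)$. If the disk meets $\partial Q$, all displacements there are $o(1)$. Up to uniform errors $o(1)$, there are three possibilities.

- *Only one half is present.* The points $p$, and likewise the points $q$, form part of a translate of the good lattice.
- *Both halves are present and $\chi(y)<1$.* Then $y$ is within $O(w)$ of an end of the seam. Since $w\omega\to0$, the undisplaced points form part of a single good lattice. The two halves of the points $p$ are pulled apart vertically, which decreases no distance. The two halves of the points $q$ are pushed together. This preserves covering, because compressing the seam is a $1$-Lipschitz surjection of the plane.
- *Both halves are present and $\chi(y)=1$.* The two rows of points $p$ beside the seam are at vertical distance $2$. The two rows of points $q$ are at vertical distance $\frac32$, and each covers a strip of half-width $\frac34$, as in Example 1. Both conditions hold whatever the horizontal offset.

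*Case 2: any quadrilateral.* Join the centroid to a mark nearest the midpoint of each side. This produces four quadrilaterals with the same limiting shape as $Q$. Assign each new segment to the quadrilateral following it counterclockwise, and divide it evenly into as many gaps as the opposite side of that quadrilateral has. The new gap lengths tend to $2$. Case 1 applies to all four quadrilaterals, and Lemma 5 joins their fillings.

*Case 3: a triangle.* Suppose first that each side has $n$ gaps. Take the equilateral lattice triangle with side $2n$ and spacing $2$. Map its boundary lattice points to the marks and its centroid to that of $Q$. Extend this map affinely over each triangle spanned by the centroid and a gap. After an isometry, its derivative tends uniformly to the identity. The images of the lattice points, with $q=p$, form an $o(1)$-filling.

For a general triangle $ABC$, let $n=\lfloor|AB|/4\rfloor$. Take the marks $D\in AB$ and $E\in AC$ that are $n$ gaps from $A$. If $EC$ has $n'$ gaps, take the mark $F\in CB$ that is $n'$ gaps from $C$. Divide $DE$ evenly into $n$ gaps and $EF$ into $n'$ gaps. The triangles $ADE$ and $CEF$ are of the kind just treated, and $DBFE$ falls under Case 2. Apply Lemma 5. ∎

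### C. Dissecting the disk

**Lemma 7.** *For every $\varepsilon>0$ there is $\Lambda$ with the following property. For every $\xi>0$, some polygon inscribed in the unit circle, with all arcs between consecutive vertices shorter than $\xi$, has a dissection into $(\Lambda,\xi)$-regular cells in which the quadrilaterals have total area less than $\varepsilon$.*

*Proof:* Take a regular hexagon made of six unit equilateral triangles. Attach to its boundary a cylindrical band of twelve more. The resulting surface $S$ is a topological disk with geodesic boundary. It is flat except at the six corners of the hexagon, where five triangles meet. With the chart $z^{6/5}$ at these cone points, $S$ is a bordered Riemann surface.

By uniformization, there is a conformal map $F_0$ from $S$ onto the closed unit disk. By Schwarz reflection, $F_0$ is smooth with nonzero derivative up to the boundary. Near each cone point it has the form $g(z^{6/5})$, with $g$ conformal.

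Subdivide $S$ into equilateral triangles of small side $\zeta$. Join each triangle at a cone point to its neighbor across the opposite side. This forms thirty rhombi. Fix $\zeta$ so small that they do not overlap and their images under $F_0$ have total area less than $\varepsilon/2$.

We remove the singularities of $F_0$ by changing it inside these rhombi. Let

$$\Sigma=\{\rho e^{i\varphi}:\rho\ge0,\ 0\le\varphi\le2\pi/5\},\qquad \rho_0=(\zeta/2)^{6/5}.$$

Choose a smooth function $\psi:[0,\infty)\to[0,1]$ that vanishes near $0$ and equals $1$ for $\rho\ge\rho_0$. On $\Sigma$, define the smooth unit vector field

$$X(\rho e^{i\varphi})=e^{i\psi(\rho)\varphi/6},$$

and let $X'$ be its mirror image in the bisector of $\Sigma$. The angle from $X$ to $X'$ is $72^\circ-12^\circ\psi(\rho)$, which lies in $[60^\circ,72^\circ]$.

For $v\in\Sigma$ with $|v|\ge\rho_0$, write $v^{5/6}=x+ye^{i\pi/3}$ with $x,y\ge0$. There $y$ is constant along $X$ and $x$ is constant along $X'$. Extend $x$ and $y$ to all of $\Sigma$ by requiring the same.

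This extension is well defined. The field $X$ makes an angle of at most $72^\circ$ with the outward radial direction. It is tangent to the ray $\varphi=0$ and points inward along the other ray. So each trajectory starts on that other ray and runs to infinity, and the trajectories correspond bijectively to the values $y\ge0$. The symmetric statements hold for $X'$.

The extended functions are smooth with nonzero gradients, being locally compositions of the original functions with flows. Along each trajectory of $X$, the function $x$ increases strictly from $0$ to infinity. Hence $v\mapsto x+ye^{i\pi/3}$ is a diffeomorphism from $\Sigma$ onto the closed $60^\circ$ sector.

Its inverse $G$ equals $z^{6/5}$ for $|z|\ge\zeta/2$ and carries the two edge directions to $X$ and $X'$. It also respects reflection in the bisectors, so five rotated copies of $G$ agree along their common rays. Substitute these copies for $z^{6/5}$ at each cone point. We obtain a homeomorphism $F$ from $S$ onto the disk that is smooth and nonsingular on each closed rhombus and each remaining closed triangle. It is conformal on the triangles. On each rhombus, it sends the two edge directions to directions making an angle in $[60^\circ,72^\circ]$.

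Subdivide each rhombus and remaining triangle into $J^2$ similar copies. Map their vertices by $F$ and join the images by straight segments. As $J\to\infty$, each resulting cell approaches the shape given by the derivative of $F$, uniformly. These limiting shapes are $\Lambda$-models for some $\Lambda$ independent of $J$.

For large $J$, all cells are convex and positively oriented, and the boundary vertices occur in order on the circle. By the degree of the resulting piecewise linear map, the cells dissect the inscribed polygon. Finally, $F$ and $F_0$ give each rhombus the same image, so the area bound holds for large $J$. ∎

### D. Making the covering economical

Lemmas 5–7 already fill a large disk at the required ratio. To minimize the number of pieces, we also want most of the area to carry the optimal covering lattice, which is equilateral with spacing $\lambda$. We join it to the spacing $2$ by *teeth*: triangles similar to the one with base $\lambda$ and legs $2$. That triangle is good, since its base angles are

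$$\beta=\arccos(\lambda/4)\in(57^\circ,58^\circ).$$

**Lemma 8.** *For every $\varepsilon>0$ there are $\Lambda$ and an integer $L$ such that, for every $\xi>0$, an equilateral triangle can be dissected into:*

1) *an equilateral core occupying at least a fraction $1-\varepsilon$ of the area;*
2) *$3L$ congruent teeth whose bases tile the boundary of the core;*
3) *$(\Lambda,\xi)$-regular cells.*

*The core and teeth avoid the outer boundary. For some integer $H$, the vertices of the dissection divide every leg of a tooth into $H$ equal parts.*

*Proof:* Start with a core of side $L$, and erect $L$ outward teeth with unit base on each side. Fix one side. Draw the line through the tips of its teeth, and extend the other two sides of the core until they meet this line. The resulting trapezoid consists of the $L$ teeth and $L+1$ triangles with bases on the line of tips.

Attach an outward equilateral triangle to each of these $L+1$ bases. This turns the $L+1$ triangles into convex quadrilaterals. In cyclic order, their angles are

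$$(180^\circ-2\beta,\ 60^\circ+\beta,\ 60^\circ,\ 60^\circ+\beta)$$

between two teeth, and

$$(120^\circ-\beta,\ 60^\circ+\beta,\ 60^\circ,\ 120^\circ)$$

at either end. In both lists, the acute angles and the supplements of the obtuse angles lie in $[60^\circ,66^\circ]$.

Subdivide each quadrilateral by the image of an $H\times H$ grid under its bilinear parametrization. Each partial derivative of that map is a convex combination of two opposite sides. So the angle between the two derivatives stays between its extreme values at the corners. For large $H$, the small quadrilaterals are therefore $(\Lambda,\xi)$-regular, with $\Lambda$ independent of $H$.

The figure built on one side stays on the inner side of the other two side lines, so the three figures do not overlap. They lie inside the concentric equilateral triangle whose sides are at distance $2$ from those of the core. That triangle has side $L+4\sqrt3$, which gives the area bound for large $L$.

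All boundary edges of the remaining region are parallel to sides of the core. Cut this region along the lines through its vertices parallel to one side. Each part is an equilateral triangle, a $60^\circ$ parallelogram, or a trapezoid made of one of each. These finitely many cells do not depend on $H$, so increasing $\Lambda$ accommodates them. ∎

### E. Assembling the sensor

Let

$$A=\frac{\sqrt3}2\lambda^2=\frac{\sqrt{27}}2\Big(\frac54\Big)^2$$

be the area per point of the equilateral lattice with spacing $\lambda$. In this subsection $\varepsilon$ is small, and the constants in $O(\varepsilon)$ are absolute.

**Lemma 9.** *For every small $\varepsilon>0$ and all sufficiently large $s$, there is a convex region, whose radial function is within $\varepsilon s$ of $s$ and is $\varepsilon s$-Lipschitz in the polar angle, that can be partitioned into at most $(1+O(\varepsilon))\pi s^2/A$ pieces. Each piece contains a disk of radius $1-\varepsilon$ and lies in a disk of radius $\frac54+\varepsilon$.*

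*Proof:* Choose $\Lambda$ large enough for Lemmas 7 and 8. Take $\xi$ from Lemma 6, and decrease it to at most a small multiple of $\varepsilon$. Fix a dissection from Lemma 8 with tolerance $\xi/2$. Then take a dissection from Lemma 7 with a much smaller tolerance, and insert an affine copy of the first dissection into each of its triangles. These affine maps are as close to similarities as we wish. Thus all cells other than cores and teeth are $(\Lambda,\xi)$-regular. The dissection is now fixed. Enlarge it by the factor $s$, and call the resulting polygon $\Pi$.

For each core, let $n$ be a multiple of $H$ nearest to the length of one of its sides divided by $L\lambda$. Divide each side of the core evenly into $Ln$ gaps, and each side of its teeth into $n$ gaps. These marks include all vertices of the dissection on those sides. For large $s$, the gaps on the legs have length within $\xi$ of $2$. Fill the core and teeth with their triangular grids, taking $q=p$. The grid triangles are nearly congruent to good triangles, so these are $\varepsilon$-fillings.

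Divide every other segment between consecutive vertices of the dissection evenly into gaps of length as close to $2$ as possible. For large $s$, Lemma 6 fills every remaining cell. By Lemma 5, we obtain an $\varepsilon$-filling of $\Pi$.

Next we add a rim. For each boundary gap, with midpoint $b$ and outer unit normal $\nu$, add the pair

$$p=b+\tfrac74\nu,\qquad q=b+2\nu.$$

Locally, up to errors $O(\xi)$, the marks are at $(2i,0)$ and the new pairs are $p=(2i+1,\frac74)$, $q=(2i+1,2)$. In this straight configuration, the new points $p$ are at least $2$ apart and at least $\sqrt{65}/4>2$ from the marks. By condition 3, they are at least $\frac{11}4$ from the interior points of the filling. The strip $0\le y\le2$ is tiled by triangles of covering centers with sides $2,\sqrt5,\sqrt5$, whose circumradius is $\frac54$. The strip $2\le y\le\frac{11}4$ is covered as in Example 1.

Hence all points $p$ are at least $2-\varepsilon$ apart, and the disks $B(q,\frac54+\varepsilon)$ cover $\Pi^+=\Pi+\frac{11}4B$. The disks $B(p,1-\varepsilon)$ are disjoint, and each lies in $\Pi^+$ and in its own covering disk. Assign each of them to its pair. Assign every other point of $\Pi^+$ to the first pair whose covering disk contains it. This is the required partition. The radial function of $\Pi^+$ has the stated properties for large $s$, because its normals are within $O(\xi)$ of the radial direction.

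The cores contain at most $(1+O(\varepsilon))\pi s^2/A$ points $p$. The rest of $\Pi^+$ has area $O(\varepsilon)s^2$, and its boundary length grows only linearly in $s$. Since the points $p$ are separated, it contains $O(\varepsilon)s^2$ of them for large $s$. ∎

The actual prior depends on the previous observation. One sensor can accommodate all the possibilities.

**Lemma 10.** *For every small $\varepsilon>0$ and all sufficiently large $s$, there is a rigid sensor with at most $(1+O(\varepsilon))\pi s^2/A$ classes and the following property. For every nonempty set $K$ lying in a disk of radius $2$, some translate of the sensor splits $K+sB$ into pieces that each contain a disk of radius $1-O(\varepsilon)$ and lie in a disk of radius $\frac54+O(\varepsilon)$.*

*Proof:* Translate so that $K\subseteq2B$, and let $s\ge3$. Then $K+sB$ is a union of disks containing the origin. Each has radial function within $2$ of $s$ and $3$-Lipschitz in the angle. Taking the supremum, $K+sB$ is star-shaped with radial function $s+g$, where $|g|\le2$ and $g$ is $3$-Lipschitz.

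By the Arzelà–Ascoli theorem, there are finitely many $3$-Lipschitz functions $g_j$, with $|g_j|\le3$, such that every such $g$ satisfies $g\le g_j\le g+\varepsilon$ for some $j$. Let $\Omega_j$ be the closed region with radial function $s+g_j$.

Rescale each ray from the origin so as to carry the region of Lemma 9 onto $\Omega_j$. The scale factor is $1+O(\varepsilon)$ and is $O(\varepsilon)$-Lipschitz in the angle. This homeomorphism of the plane therefore changes distances by factors $1+O(\varepsilon)$. It gives a partition of $\Omega_j$ with the stated radii.

For the appropriate $j$, the set $K+sB$ lies in $\Omega_j$, and the two radial functions differ by at most $\varepsilon$. Thus $B(p,a)\subseteq\Omega_j$ implies $B(p,a-2\varepsilon)\subseteq K+sB$. Restricting the partition to $K+sB$ preserves the stated bounds.

Finally, place translates of the finitely many regions $\Omega_j$ disjointly in the plane. Number the pieces within each region $1,2,\dots$, and let the $i$th output class be the union of all pieces numbered $i$. Put the rest of the plane in the first class. Given $K$, translate the sensor so that the appropriate copy of $\Omega_j$ lies over $K+sB$. ∎

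## VI. SENSING POWER AND THE GREATEST TRACKING PRECISION

We use the theorem of Kershner (1939) in the following form. As $x\to\infty$, the least number of unit disks covering a disk of radius $x$ is $(\kappa+o(1))x^2$, where $\kappa=2\pi/\sqrt{27}$.

**Theorem 2.** *(Optimal sensors for fast pandas) For every $\gamma>5/4$ and $\varepsilon>0$ there is $D$ such that the following hold whenever $\delta\ge Dr_t$.*

1) *If $r_t\ge\gamma r_p$ and $m\ge(1+\varepsilon)\kappa(\delta/r_t)^2$, the problem is solvable from every admissible $\eta_0$, using a single rigid sensor.*
2) *If $m\le(1-\varepsilon)\kappa(\delta/r_t)^2$, the problem is unsolvable from every $\eta_0$, even if the privacy requirement is dropped.*

*Proof:* Apply Lemma 10 with a small parameter $\varepsilon'$, and let $C$ bound the constants in its statement. Scale lengths so that $R=\frac54+C\varepsilon'$. If $\varepsilon'$ is small enough, then $R\le2$ and $r\le R/\gamma<1-C\varepsilon'$. For large $D$, the lemma gives a sensor that splits the prior of every admissible I-state into admissible pieces. Using it at every step solves the problem. Its number of classes is at most

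$$(1+O(\varepsilon'))\frac{\pi s^2}A=(1+O(\varepsilon'))\,\kappa\,(s/R)^2,$$

and $s/R=\delta/r_t$. This proves the first part.

For the second, the first prior contains a disk of radius $s$. Tracking requires that it be covered by $m$ disks of radius $R$, and Kershner's theorem applies. ∎

Let $r_t^\star(r_p,\delta,m)$ be the infimum of the tracking bounds for which the problem is solvable from some admissible initial I-state.

**Corollary 1.** *(Greatest tracking precision) As $m$ and $\delta/r_p$ tend to infinity, at any relative rate,*

$$r_t^\star=(1+o(1))\,\max\Big\{\tfrac54\,r_p,\ \delta\sqrt{\kappa/m}\Big\}.$$

*The same formula holds if solvability is required from every admissible initial I-state, or with a rigid sensor. In particular, the infimum of $r_t/r_p$ over all solvable planar problems is $5/4$, and it is not attained.*

*Proof:* Fix $\varepsilon>0$, and let $r_t$ be $1+\varepsilon$ times the displayed maximum. Then $\delta/r_t\to\infty$, so the first part of Theorem 2 eventually applies.

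Conversely, a solvable problem has $r_t>\frac54r_p$ by Theorem 1. If $\delta\ge Dr_t$, the second part of Theorem 2 gives $r_t>\delta\sqrt{(1-\varepsilon)\kappa/m}$. Otherwise $r_t>\delta/D$, which gives the same bound once $m$ is large. ∎

## VII. CONCLUSION AND FUTURE WORK

In the plane, the privacy and tracking bounds must differ by a factor greater than $5/4$, however powerful the noiseless sensor. For fast pandas this is asymptotically the only effect of privacy. Above that ratio, the robot needs no more output classes, to leading order, than tracking alone requires, and success does not depend on its admissible initial information.

The speed hypothesis in Theorem 2 cannot be dropped, since every solvable problem has $r_t\ge2r_p-\delta$. We have not determined the best ratio at a fixed speed, nor the exact feasible region of the quadrant sensor, for which Proposition 1 gives only a necessary condition. Our construction gives no explicit value of $D$, and its pieces need not be convex or connected. It would be useful to know the threshold for sensors with convex classes.

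Two changes of model also deserve study. A noisy sensor can have overlapping preimages, so its privacy disks need not be disjoint and Theorem 1 does not apply. In three dimensions, the rim is a sphere, and covering it raises a packing problem of its own.
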